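# A short duality proof of the descent theorem for sequential convex bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Sequential convex bilevel programming is a method of Houska and Diehl for lower level concave min–max problems. Its globalization rests on a theorem stating that each step either is a descent direction of an $\ell_1$-type merit function or certifies stationarity. We derive this theorem, with one necessary correction, from a single chain of five inequalities. We assume that the sub-problem has a primal-dual solution, that the Hessian approximation is positive definite, that the lower level Hessians are negative definite, that the lower level multipliers are non-negative, and that the penalty weights are large enough. The two non-degeneracy assumptions of the original theorem are not needed, and its factor $3/2$ in the bound on the weights is replaced by the sharp factor $1$. The correction concerns two of the seven published stationarity equations, which can fail for inactive constraints. We prove them for the objective and the active constraints, and recover them for all constraints by a small, iterate-dependent perturbation of the merit function. We also give a short proof of the superlinear rate under a Dennis–Moré condition, for full steps that stay near a nondegenerate solution of a problem with Lipschitz Hessians. The published condition for an r-quadratic rate is shown to be insufficient.

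**Keywords** Robust optimization · Semi-infinite optimization · Sequential convex programming · Merit function · Weak duality

**Mathematics Subject Classification** 90C55 · 90C47 · 90C34

## 1 Introduction

This paper is about robust optimization problems of the form

$$
\min_{x\in\mathbb R^{n_x}} V_0(x)\quad\text{s.t.}\quad V_i(x)\le 0,\qquad\text{where}\quad V_j(x):=\max_{w\in\mathbb R^{n_w}}\{H_j(x,w)\mid B(w)\le 0\}. \tag{1}
$$

Here and below, $i$ runs through $\{1,\dots,n\}$ and $j$ through $\{0,\dots,n\}$. When the lower level problems are concave, they can be replaced by their optimality conditions, which introduces complementarity constraints [12]. They can also be replaced by their Wolfe duals [13], as in the lifting method of Diehl, Houska, Stein and Steuermann [4]. Cipolla, Stein and Zemkoho [2] have recently used Wolfe duality for quadratic min–max problems.

Houska and Diehl [8] keep the min–max structure and solve a convex bilevel quadratic problem in each iteration. The central result of their analysis, [8, Theorem 2], says that the resulting step is a descent direction of a merit function unless the iterate is stationary. Their proof eliminates the lower level variables by inverting active-set KKT matrices, derives optimality conditions for the reduced sub-problem, and then estimates the contributions of the objective and of the constraints separately. We know of no other proof.

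The main contribution of this paper is a proof that needs no elimination. Two elementary inequalities compare each lower level Lagrangian with the optimal value of its quadratic model, and both have the same error term. After that, it suffices to observe that the step does at least as well in the sub-problem's Lagrangian as the zero step.

The tools are classical. Descent of an $\ell_1$ penalty function along SQP steps goes back to Han [7]. Bounding its derivative by a convex model is standard, see [1], and related arguments apply to quadratically constrained sub-problems [6,11]. One of our two inequalities is weak duality. The other is, for the constraints, essentially estimate (71) of [8], and we prove it afresh. The simplification comes from pairing the two.

The published theorem cannot be proved word for word, because two of its conclusions are false for inactive constraints (Example 1). We prove all of its other conclusions under weaker hypotheses, and the remaining two for the objective and every active constraint. Thus a step which is not a descent direction still certifies a KKT point of (1).

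Section 2 recalls the method. The descent theorem is proved in Sect. 2.1. Section 2.2, which is independent of it, treats the local rates of [8, Theorem 3]. Section 3 contains the counterexamples, and Sect. 4 concludes.

## 2 Sequential convex bilevel programming

We work in the setting of [8, Sect. 4].

**Assumption 1** The functions $H_j$ and $B$ are twice continuously differentiable. Each $H_j$ is concave in $w$, each component of $B$ is convex, and the set $\{w\mid B(w)\le0\}$ is non-empty and compact.

The lower level Lagrangians are $L_j(x,w,\lambda):=H_j(x,w)-\lambda^TB(w)$. An iterate $z=(x,\chi,w,\lambda)$ consists of the decision $x$, upper level multipliers $\chi_i$, and one pair $(w_j,\lambda_j)$ for each $j$, where always $\lambda_j\ge0$. A superscript $j$ indicates evaluation at $(x,w_j,\lambda_j)$. Subscripts $x,w$ indicate derivatives, with gradients written as rows. In particular,

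$$
L^j=H^j-\lambda_j^TB^j,\qquad L^j_x=H^j_x,\qquad L^j_w=H^j_w-\lambda_j^TB^j_w .
$$

Inequalities between vectors, absolute values, minima, and $\pi(s):=\max\{0,s\}$ are taken component-wise.

The model of the $j$th lower level problem is the concave quadratic program

$$
\begin{aligned}
Q_j(\xi)&:=\max_v\ \{q_j(\xi,v)\mid B^j+B^j_wv\le0\},\\
q_j(\xi,v)&:=H^j+L^j_x\xi+\big(H^j_w+\xi^TL^j_{xw}\big)v+\tfrac12v^TL^j_{ww}v .
\end{aligned} \tag{2}
$$

As a maximum of affine functions, $Q_j$ is convex. Given a symmetric matrix $K$, the sub-problem [8, (41)] reads

$$
\min_\xi\ Q_0(\xi)+\tfrac12\xi^TK\xi\quad\text{s.t.}\quad Q_i(\xi)\le0. \tag{3}
$$

**Definition 1** A *step* $\Delta z=(\Delta x,\chi^\dagger-\chi,\Delta w,\lambda^\dagger-\lambda)$ is given by a primal-dual solution of (3) and (2). On the upper level, this means that $Q_i(\Delta x)\le0$, $\chi_i^\dagger\ge0$, $\chi_i^\dagger Q_i(\Delta x)=0$, and that $\Delta x$ minimizes the Lagrangian

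$$
\ell(\xi):=\tfrac12\xi^TK\xi+\sum_j\chi_j^\dagger Q_j(\xi),\qquad \chi_0^\dagger:=1 .
$$

On the lower level, it means that $(\Delta w_j,\lambda_j^\dagger)$ satisfies the KKT conditions of (2) at $\xi=\Delta x$:

$$
H^j_w+\Delta x^TL^j_{xw}+\Delta w_j^TL^j_{ww}=(\lambda_j^\dagger)^TB^j_w, \tag{4}
$$

$$
B^j+B^j_w\Delta w_j\le0,\qquad\lambda_j^\dagger\ge0,\qquad(\lambda_j^\dagger)^T\big(B^j+B^j_w\Delta w_j\big)=0. \tag{5}
$$

Our upper level multipliers have the opposite sign to those of [8]. The next iterate is $z+\alpha\Delta z$ with $\alpha\in(0,1]$, so the condition $\lambda_j\ge0$ is preserved.

### 2.1 Global convergence analysis: the descent property

Let $\hat\chi_i$ be positive numbers, let $\hat\rho_j,\hat\lambda_j$ be positive vectors, and set $\hat\chi_0:=1$. The merit function of [8] is

$$
\Phi:=L^0+\sum_i\hat\chi_i\,\pi(L^i)+\sum_j\hat\chi_j\Big(|L^j_w|\,\hat\rho_j+\hat\lambda_j^T\pi(B^j)\Big),
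$$

regarded as a function of the iterate. We write $\partial$ for the one-sided derivative at $z$ in the direction $\Delta z$.

**Assumption 2** The matrix $K$ is positive definite, and the matrices $L^j_{ww}$ are negative definite.

The error term mentioned in the introduction is the maximum $e_j$ of a concave quadratic function:

$$
p_j(v):=L^j_wv+\tfrac12v^TL^j_{ww}v,\qquad e_j:=\max_vp_j(v)=-\tfrac12L^j_w\rho_j,\qquad\rho_j:=(L^j_{ww})^{-1}(L^j_w)^T .
$$

Note that $0\le2e_j\le|L^j_w|\,|\rho_j|$.

**Lemma 1** *Under Assumptions 1 and 2, every step satisfies, for all $j$,*

$$
\text{(a)}\quad Q_j(0)\le L^j+e_j,\qquad\qquad\text{(b)}\quad L^j+\partial L^j\le Q_j(\Delta x)+e_j .
$$

*Proof* By the definition of $L_j$,

$$
q_j(0,v)=L^j+p_j(v)+\lambda_j^T\big(B^j+B^j_wv\big). \tag{6}
$$

The last term is non-positive for feasible $v$, which gives (a). For (b), multiply (4) by $\Delta w_j$ and use (5) to obtain

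$$
\big(H^j_w+\Delta x^TL^j_{xw}\big)\Delta w_j=-(\lambda_j^\dagger)^TB^j-\Delta w_j^TL^j_{ww}\Delta w_j .
$$

Inserting this into $Q_j(\Delta x)=q_j(\Delta x,\Delta w_j)$ yields

$$
Q_j(\Delta x)+p_j(\Delta w_j)=H^j+L^j_x\Delta x+L^j_w\Delta w_j-(\lambda_j^\dagger)^TB^j=L^j+\partial L^j .
$$

Since $p_j\le e_j$, (b) follows. □

Let $\mathcal A:=\{0\}\cup\{i\mid Q_i(\Delta x)=0\}$ collect the objective and the active constraints of the sub-problem.

**Theorem 1** *Let Assumptions 1 and 2 hold, let $\Delta z$ be a step at an iterate with $\lambda\ge0$, and let the weights satisfy*

$$
\hat\chi_i>\chi_i^\dagger,\qquad\hat\rho_j>|\rho_j|,\qquad\hat\lambda_j>0\qquad\text{for all }i,j. \tag{7}
$$

*Then $\partial\Phi\le-\frac12\Delta x^TK\Delta x$. Moreover, either $\partial\Phi<0$ or*

$$
\Delta x=0,\quad\pi(L^i)=0,\quad\pi(B^j)=0,\quad L^j_w=0,\quad\rho_j=0\qquad\text{for all }i,j, \tag{8}
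$$

$$
\Delta w_j=0,\quad\lambda_j^TB^j=0\qquad\text{for all }j\in\mathcal A. \tag{9}
$$

*Proof* Let $\theta$ be $\pi$ or $|\cdot|$, and let $\varphi$ be differentiable. Since $\theta$ is Lipschitz, $\partial\theta(\varphi)$ is the limit of $(\theta(\varphi+\alpha\,\partial\varphi)-\theta(\varphi))/\alpha$ as $\alpha\to0^+$. Since $\theta$ is convex, this quotient is non-decreasing in $\alpha$. Hence $\theta(\varphi)+\partial\theta(\varphi)\le\theta(\varphi+\partial\varphi)$.

We apply this to each penalty term of $\Phi$. Conditions (4) and (5) say that $L^j_w+\partial L^j_w=0$ and $B^j+\partial B^j\le0$, so the lower level penalties drop out. With $\kappa:=\frac12\Delta x^TK\Delta x$, we find

$$
\begin{aligned}
\Phi+\partial\Phi
&\le L^0+\partial L^0+\sum_i\hat\chi_i\,\pi(L^i+\partial L^i)\\
&\le Q_0(\Delta x)+\sum_j\hat\chi_je_j
&&\text{by (b) and }Q_i(\Delta x)\le0\le e_i,\\
&\le-\kappa+\sum_j\chi_j^\dagger Q_j(0)+\sum_j\hat\chi_je_j
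&&\text{as }Q_0(\Delta x)+\kappa=\ell(\Delta x)\le\ell(0),\\
&\le-\kappa+\sum_j\chi_j^\dagger L^j+\sum_j\hat\chi_j\,2e_j
&&\text{by (a) and }0\le\chi_j^\dagger\le\hat\chi_j,\\
&\le-\kappa+\Phi
&&\text{as }\chi_i^\dagger L^i\le\hat\chi_i\pi(L^i),\ \ 2e_j\le|L^j_w|\hat\rho_j .
\end{aligned}
$$

This proves the first claim.

If $\partial\Phi=0$, then $\Delta x=0$ and all five inequalities are tight. Because (7) is strict, tightness of the fifth gives $\pi(L^i)=0$, $\pi(B^j)=0$ and $L^j_w=0$. Thus (8) holds and $e_j=0$. Tightness of the fourth gives $Q_0(0)=L^0$. For an active constraint, (a) gives $0=Q_i(0)\le L^i\le0$. Therefore

$$
Q_j(0)=L^j\qquad\text{for all }j\in\mathcal A. \tag{10}
$$

For these $j$, identity (6) at the maximizer $v=\Delta w_j$ becomes

$$
0=\tfrac12\Delta w_j^TL^j_{ww}\Delta w_j+\lambda_j^T\big(B^j+B^j_w\Delta w_j\big).
$$

Both terms are non-positive, so both vanish, which is (9). □

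*Remark 1* Theorem 2 of [8] assumes in addition that the lower level KKT matrices are invertible and that strict complementarity holds in (2). It also requires $\hat\rho_j>\frac32|\rho_j|$. Its conclusion is the alternative above, with (9) asserted for every $j$. This is where the correction is needed: estimate (83) of [8] enters the argument multiplied by $\chi_k^\dagger$, so it need not be tight when $\chi_k^\dagger=0$.

*Remark 2* The alternative in Theorem 1 is exact. If (8) and (9) hold, all penalty terms are at their minimum value zero. Hence $\partial\Phi\ge\partial L^0=-(\lambda_0^\dagger)^TB^0\ge0$.

The next statement shows that the indices outside $\mathcal A$ are precisely the inactive constraints of (1), so they play no role in certifying stationarity.

**Corollary 1** *Under the hypotheses of Theorem 1, suppose that $\partial\Phi=0$. Then $w_j$ solves the $j$th lower level problem of (1) for each $j\in\mathcal A$, and*

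$$
V_i(x)=0\ \ (i\in\mathcal A),\qquad V_i(x)<0,\ \chi_i^\dagger=0\ \ (i\notin\mathcal A),\qquad\sum_{j\in\mathcal A}\chi_j^\dagger H^j_x=0 .
$$

*Proof* By (8), $w_j$ is feasible. It is also the unique maximizer of the concave function $L_j(x,\cdot,\lambda_j)$, whose gradient vanishes and whose Hessian is negative definite there. Hence $H_j(x,w)<L^j$ for every feasible $w\ne w_j$.

For $j\in\mathcal A$, (9) and (10) give $H^j=L^j=Q_j(0)$, so $V_j(x)=H^j=Q_j(0)$. For $i\notin\mathcal A$, we have $\chi_i^\dagger=0$, $L^i\le0$ and $H^i=q_i(0,0)\le Q_i(0)<0$. Thus $H_i(x,\cdot)$ is negative on the compact uncertainty set, and $V_i(x)<0$.

Finally, for $j\in\mathcal A$, (6) and (10) imply

$$
Q_j(\xi)\le Q_j(0)+H^j_x\xi+\max_v\big\{\xi^TL^j_{xw}v+\tfrac12v^TL^j_{ww}v\big\}.
$$

The maximum is $O(\|\xi\|^2)$. So $0\le\ell(\xi)-\ell(0)\le\sum_{j\in\mathcal A}\chi_j^\dagger H^j_x\xi+O(\|\xi\|^2)$ for all $\xi$, and the linear term must vanish. □

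If (9) is wanted for all indices, as in the published statement, one additional term in the merit function is enough.

**Corollary 2** *Under the hypotheses of Theorem 1, let $\Phi_\epsilon:=\Phi-\epsilon\sum_i\lambda_i^TB^i$. For all $\epsilon>0$ below a threshold that depends on the iterate and the step, either $\partial\Phi_\epsilon<0$, or (8) holds and (9) holds for every $j\in\{0,\dots,n\}$.*

*Proof* If $\partial\Phi<0$, then $\partial\Phi_\epsilon<0$ for small $\epsilon$. Otherwise $\partial\Phi=0$, and (8) and (9) hold. Then (4) reduces to $\Delta w_i^TL^i_{ww}=(\lambda_i^\dagger-\lambda_i)^TB^i_w$. Together with (5), this gives

$$
\partial\big(-\lambda_i^TB^i\big)=\lambda_i^TB^i+(\lambda_i^\dagger-\lambda_i)^TB^i_w\Delta w_i=\lambda_i^TB^i+\Delta w_i^TL^i_{ww}\Delta w_i .
$$

Both terms are non-positive. So $\partial\Phi_\epsilon<0$ unless $\lambda_i^TB^i=0$ and $\Delta w_i=0$ for all $i$. □

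### 2.2 Local convergence analysis

Elimination in the sub-problem can be avoided in the local analysis as well. We estimate the KKT residual at the new iterate, following the approach of Robinson [10]; see also [9].

A KKT point of a $C^2$ program $\min\{f(y)\mid g(y)\le0\}$ is called *nondegenerate* if it satisfies linear independence of the active gradients, strict complementarity, and the second order sufficient condition. We use the basic sensitivity theorem [5,10] in the following form. Near such a point, the KKT map

$$
(y,\nu)\mapsto\big(\nabla f(y)+\nabla g(y)\nu,\ \min\{\nu,-g(y)\}\big)
$$

is $C^1$ with invertible Jacobian. If $f$ and $g$ are jointly $C^2$ in $y$ and a parameter, the KKT point is locally a $C^1$ function of that parameter. The gradient of its objective value is then the partial gradient of the Lagrangian.

**Assumption 3** The Hessians of $H_j$ and $B$ are locally Lipschitz. At $z^*=(x^*,\chi^*,w^*,\lambda^*)$, each $(w_j^*,\lambda_j^*)$ is a nondegenerate KKT point of the $j$th lower level problem, so that $V_j$ is $C^2$ near $x^*$. Moreover, $(x^*,\chi^*)$ is a nondegenerate KKT point of (1).

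These are the regularity conditions of [8, Theorem 3]. Assumption 2 is not used in this subsection, and in Definition 1 it suffices that $\Delta x$ is a stationary point of $\ell$. We set $\chi_0=\chi_0^*=1$ and $K^*:=\sum_j\chi_j^*\nabla^2_{xx}H_j(x^*,w_j^*)$.

**Theorem 2** *Under Assumptions 1 and 3, there are $\delta,C>0$ with the following property. Suppose that $z$ and $z^+=z+\Delta z$ lie within distance $\delta$ of $z^*$, and that the Dennis–Moré estimate [3]*

$$
\|(K-K^*)\Delta x\|\le c\,\|\Delta x\|
$$

*holds with $0\le c\le\delta$. Then $r:=\|z-z^*\|$ and $r^+:=\|z^+-z^*\|$ satisfy*

$$
r^+\le r/2\qquad\text{and}\qquad r^+\le C(c+r)\,r. \tag{11}
$$

*Consequently, full-step iterates $z^m$ that stay in this neighborhood, with constants $c_m\to0$, converge q-superlinearly to $z^*$. The rate is q-quadratic if $c_m=O(\|z^m-z^*\|)$, and r-quadratic if $c_m=O(\gamma^{2^m})$ for some $\gamma\in(0,1)$.*

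*Proof* Consider the residual

$$
G(z):=\Big(\sum_j\chi_jH^j_x,\quad\big(\min\{\chi_i,-H^i\}\big)_i,\quad\big(L^j_w\big)_j,\quad\big(\min\{\lambda_j,-B^j\}\big)_j\Big).
$$

It vanishes at $z^*$ and is $C^1$ nearby. Its last two blocks are the lower level KKT maps, so their Jacobian with respect to $(w,\lambda)$ is invertible. Solve them for $(w,\lambda)$ as a function of $x$ and substitute into the first two blocks. The result is the KKT map of (1), whose invertible Jacobian is the corresponding Schur complement of $G'(z^*)$. Hence $G'(z^*)$ is invertible, and $r^+=O(\|G(z^+)\|)$ for small $\delta$.

For small $\delta$, the point $(\Delta w_j,\lambda_j^\dagger)$ is close to $(0,\lambda_j^*)$. It therefore has the same active set and is a nondegenerate KKT point of (2). Thus $Q_j$ has the gradient $H^j_x+\Delta w_j^TL^j_{wx}$ at $\Delta x$, and the upper level conditions read

$$
\Delta x^TK+\sum_j\chi_j^\dagger\big(H^j_x+\Delta w_j^TL^j_{wx}\big)=0,\qquad\min\{\chi_i^\dagger,-q_i(\Delta x,\Delta w_i)\}=0 .
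$$

Expand the functions in $G(z^+)$ around $z$, and compare with these equations and with (4) and (5). Since $\min$ is Lipschitz, the last three blocks of $G(z^+)$ are $O(\|\Delta z\|^2)$. The first block equals

$$
\Delta x^T\Big(\sum_j\chi_j^\dagger H^j_{xx}-K\Big)+O(\|\Delta z\|^2).
$$

Now $\sum_j\chi_j^\dagger H^j_{xx}=K^*+O(r+r^+)$ and $\|\Delta z\|\le r+r^+$. Therefore

$$
r^+\le C_0\,(c+r+r^+)(r+r^+)
$$

with $C_0$ independent of $K$, $c$ and small $\delta$. If $9C_0\delta\le1$, this gives $r^+\le r/2$, and then (11) with $C=3C_0$.

The two q-rates follow at once. In the last case, $u_m:=\|z^m-z^*\|+\gamma^{2^m}$ tends to zero and satisfies $u_{m+1}=O(u_m^2)$, which gives the r-quadratic rate. □

*Remark 3* Theorem 2 concerns steps that stay near $z^*$; it does not assert that such steps exist for every $K$. In [8, Theorem 3], the r-quadratic rate is claimed as soon as $c_m$ decreases geometrically. Example 3 shows that this is not enough.

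## 3 Examples

In all three examples we take $n_x=n_w=1$, $B(w)=w^2-1$ and $H_0(x,w)=x^2-w^2$.

*Example 1 (Condition (9) can fail outside $\mathcal A$)* Let $n=1$, $H_1(x,w)=x+w-2$ and $K=2$. Consider the iterate

$$
x=0,\qquad w_0=\lambda_0=0,\qquad w_1=\tfrac12,\qquad\lambda_1=1 .
$$

Here $L^j_w=0$ and $L^j_{ww}=-2$ for both $j$. The lower level models are

$$
Q_0(\xi)=\max_v\{-v^2\}=0,\qquad Q_1(\xi)=\max_{v\le3/4}\big\{\xi-\tfrac32+v-v^2\big\}=\xi-\tfrac54 .
$$

So the step is given by $\Delta x=0$, $\chi_1^\dagger=0$, $\Delta w_0=0$, $\Delta w_1=\frac12$ and $\lambda^\dagger=0$. All constraints of the sub-problem are strictly inactive, and $\rho_0=\rho_1=0$. Hence every hypothesis of [8, Theorem 2] holds, for any positive weights.

Along the step we have $w_1=(1+\alpha)/2$ and $\lambda_1=1-\alpha$, while $x,w_0,\lambda_0$ stay fixed. For $\alpha\in[0,1]$ this gives $B(w_1)\le0$, $L_1\le-\frac14$, and $\nabla_wL_1=1-2\lambda_1w_1=\alpha^2$. Therefore

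$$
\Phi(z+\alpha\Delta z)=\hat\chi_1\hat\rho_1\alpha^2 .
$$

The step is not a descent direction, although $\Delta w_1=\frac12\neq0$ and $\lambda_1B^1=-\frac34\neq0$. In agreement with Corollary 1, $x=0$ solves (1) and $V_1(0)=-1$.

*Example 2 (The bound on $\hat\rho_j$ is sharp)* Let $n=0$, $K=2$, $x=\lambda_0=0$ and $0<w_0<1$. Then $\rho_0=w_0$, and the step is given by $\Delta x=0$, $\Delta w_0=-w_0$ and $\lambda_0^\dagger=0$. We obtain

$$
\Phi(z+\alpha\Delta z)=-(1-\alpha)^2w_0^2+2(1-\alpha)w_0\hat\rho_0,\qquad\partial\Phi=2w_0(\rho_0-\hat\rho_0).
$$

Thus the step is a descent direction if and only if $\hat\rho_0>|\rho_0|$.

*Example 3 (Geometric decay of $c_m$ does not give an r-quadratic rate)* Let $n=0$. Assumption 3 holds at $z^*=0$, with $K^*=2$. Start from $w_0=\lambda_0=0$ and any $x^0\ne0$, and use $K^m=2+c_m$ with $c_m=2^{1-m}$. Full steps leave $w_0$ and $\lambda_0$ unchanged and give $x^{m+1}=x^m/(2^m+1)$. Hence

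$$
|x^m|\ge2^{-m(m+1)/2}\,|x^0| ,
$$

which is not $O(\gamma^{2^m})$ for any $\gamma\in(0,1)$, although $c_{m+1}=c_m/2$.

## 4 Conclusions

Under the definiteness and weight conditions of Theorem 1, the descent property of sequential convex bilevel programming follows from weak duality, one identity for the lower level step, and the inequality $\ell(\Delta x)\le\ell(0)$. No non-degeneracy of the sub-problems is required. The equality case of the same estimate describes exactly when descent fails, and in that case $x$ is a KKT point of the robust problem. For full steps near a nondegenerate solution, the local rates follow from one residual estimate. The two corrections to [8] concern the lower level variables of inactive constraints and the hypothesis for r-quadratic convergence. Neither requires a change in how the steps are computed.
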